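\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand\E{\mathbb E}
\renewcommand\P{\mathbb P}
\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\1{\mathbf 1}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\newcommand\cJ{\mathcal J}
\newcommand\cR{\mathcal R}
\newcommand\eps{\varepsilon}

\title{Necessary and sufficient conditions for lifting generalization bounds to dependent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
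We determine the random sequences to which all uniform laws of large numbers for bounded hypotheses can be lifted from the independent case. As in the work of Barrera and Gobet, the sample may be nonstationary and the hypotheses may depend on time. Lifting is possible if and only if most of the sample can be covered by boundedly many independent samples, and side information of few bits per observation hardly changes the marginal laws. The equivalence is quantitative. For stationary sequences of finite information rate, and for all stationary Markov chains, it reduces to the decay of the $\beta$-coefficient between the distant past and a single observation. For stationary Gaussian sequences it reduces to the absolute continuity of the spectrum.

We then compute, up to universal constants and for every rate of decay of this coefficient, the largest expected uniform deviation over a Vapnik--Chervonenkis family. In contrast with classical $\beta$-mixing, summable coefficients do not guarantee the rate $n^{-1/2}$. We also obtain a necessary and sufficient condition for the consistency of least-squares regression schemes.
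\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and background}

Barrera and Gobet \cite{BG21} gave a method for ``lifting'' uniform deviation inequalities from independent to dependent samples, at a cost expressed by a weak form of the $\beta$-mixing coefficients. Here we ask what a sample must satisfy for such a lifting to be possible by any method.

\subsection{The problem}

Let $Z=Z_{1:\infty}$ be a random sequence in a Polish space $S$, let $P_i$ be the law of $Z_i$, and let $Z^*$ have independent entries with the same laws $P_i$. A \emph{family} of length $n$ is a nonempty, pointwise measurable set $\cG$ of sequences $g=(g_1,\dots,g_n)$ of Borel functions $S\to[0,1]$. Write
\[
A_Zg:=\frac1n\sum_{i=1}^ng_i(Z_i),\qquad \mu g:=\frac1n\sum_{i=1}^nP_ig_i,\qquad
\Delta(Z,\cG):=\E\sup_{g\in\cG}|(A_Z-\mu)g|.
\]
We say that $Z$ has the \emph{lifting property} if, for every choice of families $\cG_n$ of length $n$,
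\[
\Delta(Z^*,\cG_n)\to0\quad\Longrightarrow\quad\Delta(Z,\cG_n)\to0 .
\]
The best bound that any lifting argument can give is the \emph{lifting modulus}
\[
\Lambda_n(r):=\sup\{\Delta(Z,\cG):\ \cG\text{ has length $n$ and }\Delta(Z^*,\cG)\le r\}.
\]
By a diagonal argument, the lifting property is equivalent to $\lim_{r\downarrow0}\limsup_n\Lambda_n(r)=0$.

The estimates in \cite{BG21} use the \emph{$\beta$-coefficients of $m$-dependence}
\begin{equation}\label{eq:BG}
\beta_Z(m):=\sup_l\beta(Z_{1:l-m},Z_l).
\end{equation}
They compare the distant past with one observation, whereas the classical coefficients compare it with the whole future. We address two questions. Which sequences have the lifting property? And how large can the deviation over a Vapnik--Chervonenkis (VC) family be under a given bound on \eqref{eq:BG}?

\subsection{Motivation}

The excess risk of a least-squares estimator is controlled by the uniform deviation of its losses. The lifting property is therefore what allows one to validate a regression scheme by examining independent data only. This is useful when the sample is a time series or the output of a Monte Carlo Markov chain. Hypotheses that depend on time appear as soon as one fits a trend, a seasonal effect or a drifting regression function.

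When a sample satisfies none of the known sufficient conditions, it is unclear whether the proofs or the estimator are at fault. A necessary and sufficient condition decides this. It also shows whether \eqref{eq:BG} belongs to the problem itself or only to one coupling argument.

\subsection{Contributions of this paper}

\begin{enumerate}
\item \emph{A characterization of the lifting property.} Theorem \ref{thm:main} answers the first question for arbitrary sequences, with upper and lower bounds on $\Lambda_n$. It has the following more explicit forms.
\begin{itemize}
\item If the total correlation of $Z_{1:n}$ is $O(n)$, the partition method of \cite{BG21} succeeds whenever any method does (Theorem \ref{thm:part}).
\item If $Z$ is moreover stationary, lifting holds \emph{if and only if} $\beta_Z(m)\to0$ (Theorem \ref{thm:BG}). The same is true of every stationary Markov chain.
\item General stationary sequences are characterized in Theorem \ref{thm:stat}. A stationary Gaussian sequence has the lifting property if and only if its spectral measure is absolutely continuous.
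\item For hypotheses that do not depend on time, ergodicity and a conditional density suffice, with no mixing (Theorem \ref{thm:erg}).
\end{itemize}

\item \emph{The optimal VC inequality.} Theorem \ref{thm:VC} answers the second question for every rate of decay, up to universal constants. For instance, if $\beta_Z(m)\le m^{-\gamma}$ and the VC dimension is $V\le n/8$, the largest possible deviation has order
\begin{equation}\label{eq:poly}
\sqrt{\frac Vn}\quad(\gamma>1),\qquad
\sqrt{\frac Vn}\,\log\frac nV\quad(\gamma=1),\qquad
\Big(\frac Vn\log\frac nV\Big)^{\frac{\gamma}{1+\gamma}}\quad(0<\gamma<1).
\end{equation}
The bounds in \cite{BG21} contain the term $n\beta_Z(m)$ and do not tend to zero for $\gamma\le1$.
\end{enumerate}

\subsection{Background literature}

Nobel and Dembo \cite{ND93} proved that a uniform law of large numbers for an i.i.d.\ sequence extends to every stationary $\beta$-mixing sequence with the same marginal. Ergodicity alone is not enough \cite{Nob95}, although it is for a fixed countable VC class \cite{AN10} and, more generally, for a fixed separable universal Glivenko--Cantelli class \cite{vH13}. Quantitative bounds under classical mixing include \cite{Yu94,KM17,DM24,ZTPM24,BN26}, and bounds under Dobrushin-type conditions appear in \cite{DDDJ19}. In all these works the conditions on the sample are sufficient ones. Hanneke \cite{Han21} gives necessary and sufficient conditions for a different property, the existence of a universally consistent learner. We know of no earlier characterization of the lifting property.

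For stationary sequences with finitely many values, Theorem \ref{thm:BG} is close to a known principle of ergodic theory: orthogonality to the remote past amounts to orthogonality to all sequences of zero entropy. See \cite{RS61,Rau76,KKLR23}. On general spaces a second obstruction appears, and without stationarity the remote past is no longer the right object.

For stationary sequences with summable \emph{classical} coefficients, Rio \cite{Rio98} proved the uniform central limit theorem for bounded VC classes, following the bracketing theorem of \cite{DMR95}. Bracketing bounds for nonsummable classical coefficients are in \cite{DM24}. Remark \ref{rem:rootn} shows that Rio's theorem fails for the coefficients \eqref{eq:BG}.

Several of our tools are borrowed. The rejection coupling of Lemma \ref{lem:rej} comes from smoothed online learning \cite{HRS21,BDGR22}, as does the idea of a binary search in the lower bound of Theorem \ref{thm:VC}. Lemma \ref{lem:info} is Shannon's random coding argument. Conditioning on a sparse random subsample is familiar from \cite{Mon08}. The upper bound of Theorem \ref{thm:VC} combines chaining as in \cite{DMR95}, the smooth-norm argument of \cite{DM15} and the offset symmetrization of \cite{LRS15}.

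\paragraph{Organization of the paper.} Section \ref{sec:bridge} characterizes the lifting property, first in general and then under additional structure. Section \ref{sec:app} contains the optimal VC inequality and the consequences for least-squares regression.

\section{A two-way bridge between dependent and independent sequences}\label{sec:bridge}

A family with small deviation under independence consists of a subexponential number of hypotheses, up to remainders that are small in absolute value. We introduce one coefficient for each of these two parts and show that both must vanish.

\subsection{Notation and conventions}

\begin{itemize}
\item We write $1{:}n=\{1,\dots,n\}$ and $Z_J=(Z_i)_{i\in J}$. The probability space is enlarged whenever a coupling requires it. Stationary sequences are extended to all integer times, and their marginal is denoted by $P$. The letters $c,C$ denote positive universal constants.

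\item Operations on hypotheses are componentwise, and $\bar g_i:=g_i-P_ig_i$. By monotone convergence, finite families suffice in the definition of $\Lambda_n$. Hoeffding's lemma gives, for finite $\cG$,
\begin{equation}\label{eq:hoef}
\E\max_{g\in\cG}(A_{Z^*}-\mu)g\le\sqrt{\frac{\log|\cG|}{2n}},\qquad
\Delta(Z^*,\cG)\le\sqrt{\frac{\log(2|\cG|)}{2n}}.
\end{equation}
The $\sigma_i$ are independent uniform signs. We use the symmetrization and contraction inequalities of \cite[Chapters 4 and 6]{LT91}.

\item For random elements $U,W$ of Polish spaces and $M\ge1$, let
\[
\beta^M(U,W):=\E\sup_B\big(\P(W\in B\mid U)-M\,\P(W\in B)\big),\qquad\beta:=\beta^1 .
\]
This quantity can only increase when $U$ is enlarged. By the Hahn decomposition,
\begin{equation}\label{eq:var}
\beta(U,W)=\max_{0\le g\le1}\E\big[g(U,W)-\P_Wg(U,\cdot)\big].
\end{equation}

\item $I(U;W)$ is the mutual information. If it is finite and $\rho$ is the density of $\P_{(U,W)}$ with respect to $\P_U\otimes\P_W$, then $\E(\log\rho(U,W))^-\le1$. Hence, for $M>1$,
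\begin{equation}\label{eq:markov}
\beta^M(U,W)\le\P(\rho(U,W)>M)\le\frac{I(U;W)+1}{\log M}.
\end{equation}
The \emph{total correlation} $T(J)$ is the relative entropy of the law of $Z_J$ with respect to that of $Z_J^*$. Thus $T(J)=\sum_{i\in J}I(Z_{J\cap[1,i)};Z_i)$.
\end{itemize}

\subsection{The covering and information coefficients}

\begin{dfn}[Covering coefficient]
For $m\in\N$, let
\[
\kappa_n(m):=\inf\frac1n\sum_{i=1}^n\P\big(Z_i\notin\{Z_i^1,\dots,Z_i^m\}\big).
\]
The infimum is over all couplings of $Z_{1:n}$ with sequences $Z^1_{1:n},\dots,Z^m_{1:n}$, each distributed as $Z^*_{1:n}$. These copies may depend on one another.
\end{dfn}

Directly from the definition, every family $\cH$ satisfies
\begin{equation}\label{eq:pos}
\E\sup_{h\in\cH}A_Zh\le\kappa_n(m)+m\,\E\sup_{h\in\cH}A_{Z^*}h .
\end{equation}

\begin{dfn}[Information coefficient]
For $\eta>0$, let
\[
\iota_n(\eta):=\sup_U\frac1n\sum_{i=1}^n\beta(U,Z_i),
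\]
where $U$ is any random variable, defined jointly with $Z$, taking at most $e^{\eta n}$ values.
\end{dfn}

Applying \eqref{eq:var} to a given $U$, and conversely taking for $U$ a maximizing hypothesis, gives
\begin{equation}\label{eq:iota}
\iota_n(\eta)=\sup_{|\cG|\le e^{\eta n}}\E\max_{g\in\cG}(A_Z-\mu)g .
\end{equation}
Our two conditions are
\begin{align}
\lim_{m\to\infty}\limsup_n\kappa_n(m)&=0,\tag{C}\label{C}\\
\lim_{\eta\downarrow0}\limsup_n\iota_n(\eta)&=0.\tag{I}\label{I}
\end{align}

\subsection{Berbee's lemma with several proposals}

For a partition $\cJ$ of $1{:}n$, put
\[
\beta^M_\cJ:=\frac1n\sum_{J\in\cJ}\sum_{i\in J}\beta^M(Z_{J\cap[1,i)},Z_i),\qquad\beta_\cJ:=\beta^1_\cJ .
\]
The error term in \cite[Theorem 2.11]{BG21} is $n\beta_\cJ$.

\begin{lemma}[Covering by rejection sampling]\label{lem:rej}
If $\cJ$ has at most $m$ parts, then for $k\in\N$, $M\ge1$ and $r>0$,
\[
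\kappa_n(mk)\le\beta^M_\cJ+(1-1/M)^k,\qquad\Lambda_n(r)\le\beta_\cJ+mr .
\]
In particular $\kappa_n(m)\le\beta_Z(m)$ and $\Lambda_n(r)\le\beta_Z(m)+mr$.
\end{lemma}

\begin{proof}
Fix $i\in J\in\cJ$, and let $\nu$ be the conditional law of $Z_i$ given $Z_{J\cap[1,i)}$. Some convex combination $\nu'$ of $\nu\wedge MP_i$ and $MP_i$ is a probability measure. Its total variation distance to $\nu$ is at most $(\nu-MP_i)^+(S)$.

Draw $k$ independent proposals from $P_i$, accepting a proposal $x$ with probability $M^{-1}(d\nu'/dP_i)(x)$. Keep the first accepted one. If there is none, which has probability $(1-1/M)^k$, draw afresh from $\nu'$. The result has law $\nu'$, and we couple it maximally with a variable of law $\nu$.

Doing this successively for $i\in J$ generates $Z_J$ with its correct law. At each step the proposals have conditional law $P_i^{\otimes k}$, so they form $k$ copies of $Z_J^*$. Extend these copies independently to $1{:}n$ and glue the couplings along $Z$. This proves the first inequality.

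For $M=k=1$ we obtain, for each $J$, a copy $Z_J^*$ with
\begin{equation}\label{eq:berbee}
\P(Z_i\ne Z_i^*)\le\beta(Z_{J\cap[1,i)},Z_i),\qquad i\in J,
\end{equation}
as in \cite[Lemma 2.10]{BG21}. By Jensen's inequality, $\E\sup_g|\sum_{i\in J}\bar g_i(Z_i^*)|\le n\Delta(Z^*,\cG)$. Summing over $J$ gives the second inequality. For the last statement, use the residue classes modulo $m$.
\end{proof}

\begin{remark}[Sufficient conditions for \eqref{C}]\label{rem:C}
By \eqref{eq:markov}, condition \eqref{C} holds if $T(1{:}n)=O(n)$. It also holds if $Z$ is stationary and, for some $m$, the conditional law of $Z_m$ given $Z_{\le0}$ is almost surely absolutely continuous with respect to $P$. Indeed, the residue classes modulo $m$ then give $\beta^M_\cJ\le\beta^M(Z_{\le0},Z_m)$, which tends to $0$ as $M\to\infty$.
\end{remark}

\subsection{A general characterization of the lifting property}

We first carry out the decomposition announced at the start of the section.

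\begin{lemma}[Reduction to a small subfamily]\label{lem:net}
Let $1/n\le r\le2^{-10}$ and $\Delta(Z^*,\cG)\le r$. There is $\cG_0\subset\cG$ with $2|\cG_0|\le\exp(150\,r^{1/3}n)$ such that, for every $m$,
\[
\Delta(Z,\cG)\le\Delta(Z,\cG_0)+2\kappa_n(m)+2m\sqrt r .
\]
\end{lemma}

\begin{proof}
We may assume that $\cG$ is countable. Let $\cH=\{|\bar g-\bar g'|:g,g'\in\cG\}$. Desymmetrization gives $\E\sup_g|\sum_i\sigma_i\bar g_i(Z_i^*)|\le2nr$, so contraction gives $\E\sup_{h\in\cH}\sum_i\sigma_ih_i(Z_i^*)\le4nr$. Let $J$ contain each index independently with probability $p$, independently of $Z^*$. Symmetrizing and contracting again, we get for either sign
\begin{equation}\label{eq:sub}
\E\sup_{h\in\cH}\ \pm\Big(\frac1{np}\sum_{i\in J}h_i(Z_i^*)-\mu h\Big)\le\frac{8r}p .
\end{equation}
The suprema are nonnegative because $0\in\cH$.

Take $p=32\sqrt r\le1$. By Markov's inequality there is a realization $(J,z^*)$ with
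\[
|J|\le2np,\qquad\mu h\le\frac1{np}\sum_{i\in J}h_i(z_i^*)+\frac{\sqrt r}2\quad\text{for all }h\in\cH .
\]
Divide $[-1,1]$ into $\lceil8/\sqrt r\rceil$ equal intervals, and classify the $g\in\cG$ by the intervals containing the numbers $\bar g_i(z_i^*)$, $i\in J$. Let $\cG_0$ contain one representative of each class, and let $g^0$ represent $g$. Then $\mu|\bar g-\bar g^0|\le\sqrt r$, and
\[
\log|\cG_0|\le64\,n\sqrt r\,\log(9/\sqrt r)\le147\,nr^{1/3}.
\]
Since $nr\ge1$, this gives the bound on $2|\cG_0|$.

By \eqref{eq:sub} with $p=1$, we have $\E\sup_gA_{Z^*}|\bar g-\bar g^0|\le\sqrt r+8r\le2\sqrt r$. Apply \eqref{eq:pos} to the sequences $|\bar g-\bar g^0|/2$ to conclude.
\end{proof}

\begin{thm}[Characterization of the lifting property]\label{thm:main}
A random sequence $Z$ has the lifting property if and only if it satisfies \eqref{C} and \eqref{I}. More precisely, for all $n,m\in\N$, $\eta>0$ and $1/n\le r\le2^{-10}$,
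\begin{align}
\Lambda_n(r)&\le\iota_n(150\,r^{1/3})+2\kappa_n(m)+2m\sqrt r,\label{eq:m1}\\
\iota_n(\eta)&\le\Lambda_n(\sqrt\eta),\label{eq:m2}\\
\kappa_n(m)&\le\Lambda_n(2/\sqrt m)+3/\sqrt m.\label{eq:m3}
\end{align}
\end{thm}

\begin{proof}
The equivalence follows from the three inequalities. For \eqref{eq:m1}, use Lemma \ref{lem:net} and apply \eqref{eq:iota} to $\cG_0\cup(1-\cG_0)$. Inequality \eqref{eq:m2} is trivial if $e^{\eta n}<2$, and otherwise follows from \eqref{eq:hoef} and \eqref{eq:iota}.

To prove \eqref{eq:m3} we may assume that $t:=m^{-1/2}\le1/3$. Suppose first that $Z_{1:n}$ takes finitely many values. For $R\subset1{:}n$, put
\[
F(z,R,z^*):=\frac1n\big|\{i\in R:z_i=z_i^*\}\big| .
\]
We construct $Z^1,\dots,Z^m$ greedily. Let $R_l$ be the set of indices not covered by $Z^1,\dots,Z^l$, with $R_0=1{:}n$. Couple $Z^{l+1}$ with $(Z_{1:n},R_l)$ so as to maximize $\delta_l:=\E F(Z,R_l,Z^{l+1})$. Since $\sum_{l<m}\delta_l\le1$, there is an $l<m$ with $\delta_l\le t^2$.

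By linear programming duality, there are functions $a,a'$ on the two finite supports with
\[
a(z,R)+a'(z^*)\ge F(z,R,z^*),\qquad\E a(Z,R_l)+\E a'(Z^*)\le t^2 .
\]
Shift them by opposite constants so that $\min a'=0$. Then $a\ge0$ as well.

For each $(z,R)$ with $a(z,R)\le t$, define a hypothesis by $g_i=\1_{\{z_i\}}$ for $i\in R$ and $g_i=0$ otherwise. Let $\cG$ be the resulting family. Every $g\in\cG$ satisfies
\[
0\le A_{Z^*}g\le t+a'(Z^*),\qquad0\le\mu g\le t+t^2,
\]
and so $\Delta(Z^*,\cG)\le t+2t^2\le2t$. On the other hand, with probability at least $1-t$ the hypothesis associated with $(Z,R_l)$ belongs to $\cG$, and its empirical mean is $|R_l|/n$. Therefore
\[
\Lambda_n(2t)\ge\Delta(Z,\cG)\ge\frac{\E|R_l|}n-3t\ge\kappa_n(m)-3t .
\]

In general, choose finite-valued Borel maps $\phi_k:S\to S$ converging pointwise to the identity. The lifting modulus of $(\phi_k(Z_i))_i$ is at most $\Lambda_n$, so the construction above applies to it with the same bound. The resulting couplings have weakly convergent marginals. A subsequence therefore converges to a coupling of $Z_{1:n}$ with $m$ copies of $Z^*_{1:n}$. The sets $\{z_i\notin\{z_i^1,\dots,z_i^m\}\}$ are open, so the portmanteau theorem gives \eqref{eq:m3}.
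\end{proof}

\subsection{Samples of finite information rate}

We say that $Z$ has \emph{finite information rate} if $T(1{:}n)=O(n)$. This is not a mixing assumption. It holds for every sequence in a finite set, and for every stationary real sequence with finite variance and finite differential entropy rate. We show that for such samples the coefficients of \cite{BG21} must vanish. The tool is a version of \eqref{eq:m2} in which $U$ may take infinitely many values.

\begin{lemma}[From side information to hypotheses]\label{lem:info}
For every $H\subset1{:}n$, every random element $U$ and every $r>0$,
\[
\frac1n\sum_{i\in H}\beta(U,Z_i)\le2\Lambda_n(r)+\frac{I(U;Z_H)+2}{nr^2}.
\]
\end{lemma}

\begin{proof}
We may assume that $nr^2\ge2$ and $I(U;Z_H)<\infty$. Let $\rho$ be the density associated with $(U,Z_H)$ as in \eqref{eq:markov}, and let $M=\lceil e^{nr^2}\rceil$. For $i\in H$ let $g_i^u(\cdot)$ attain \eqref{eq:var} for $(U,Z_i)$, and let $g_i^u=0$ for $i\notin H$. The function
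\[
F(u,z):=\Big(\frac1n\sum_{i\in H}\bar g_i^u(z_i)\Big)^+
\]
takes values in $[0,1]$, and $\E F(U,Z_H)\ge\frac1n\sum_{i\in H}\beta(U,Z_i)$.

Let $U_1,\dots,U_M$ be independent copies of $U$, independent of $Z$. Fix $z$ and $t\ge0$, and put
\[
B=\{u:F(u,z)>t,\ \rho(u,z)\le M\},\qquad x=\P(U\in B\mid Z_H=z).
\]
Then $x\le M\P_U(B)$. Hence some $U_k$ lies in $B$ with probability at least $1-e^{-x}\ge x/2$. Integrating in $t$ and $z$,
\[
\E\max_{k\le M}F(U_k,Z_H)\ge\frac12\Big(\E F(U,Z_H)-\P(\rho(U,Z_H)>M)\Big).
\]
Since $\log(2M)\le2nr^2$, every realization of the family $\{g^{U_1},\dots,g^{U_M}\}$ has deviation at most $r$ under $Z^*$, by \eqref{eq:hoef}. So the left side is at most $\Lambda_n(r)$. Now apply \eqref{eq:markov}.
\end{proof}

\begin{thm}[The partition method is complete]\label{thm:part}
If $T(1{:}n)\le Dn$ and $m\ge2$, there is a partition $\cJ$ of $1{:}n$ into at most $m$ parts such that
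\[
\beta_\cJ\le4\Lambda_n(r)+\frac4{r^2}\Big(\frac Dm+\frac1n\Big)\qquad\text{for all }r>0 .
\]
Consequently, a sequence of finite information rate has the lifting property if and only if
\[
\lim_{m\to\infty}\limsup_n\min_{|\cJ|\le m}\beta_\cJ=0 .
\]
\end{thm}

\begin{proof}
Let $J_s$ contain each index independently with probability $s$, and let $\tau(s)=\E T(J_s)$. Its derivative $\tau'(s)=\sum_i\E\,I(Z_{J_s\setminus\{i\}};Z_i)$ is nondecreasing, so $\tau$ is convex. In this proof, $I$ and $\beta$ are computed for fixed index sets and $\E$ averages over those sets.

Put each index, independently, in $J$ with probability $p=1/m$, in $H$ with probability $1/2$, and otherwise in neither. Since $I(Z_J;Z_H)=T(J\cup H)-T(J)-T(H)$, convexity gives
\[
\E\,I(Z_J;Z_H)\le\tau(\tfrac12+p)-\tau(\tfrac12)\le2p\,\tau(1)\le2pDn .
\]
Apply Lemma \ref{lem:info} with $U=Z_J$ and average over $(J,H)$. This yields
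\[
\frac1{2n}\sum_{i=1}^n\E\,\beta(Z_{J_p\cap[1,i)},Z_i)\le2\Lambda_n(r)+\frac{2pDn+2}{nr^2}.
\]
The left side is half the mean of $\beta_\cJ$ over a uniformly random colouring of $1{:}n$ with $m$ colours. A colouring that minimizes $\beta_\cJ$ therefore satisfies the bound. This proves necessity in the last statement, and Lemma \ref{lem:rej} proves sufficiency.
\end{proof}

For stationary sequences the residue classes are always enough.

\begin{thm}[Necessity of the $\beta$-coefficients of $m$-dependence]\label{thm:BG}
A stationary sequence of finite information rate has the lifting property if and only if $\beta_Z(m)\to0$.
\end{thm}

\begin{proof}
Sufficiency is in Lemma \ref{lem:rej}. For necessity, note that $I(Z_{1:j-1};Z_j)$ increases to $D:=I(Z_{\le0};Z_1)$. Thus $T(1{:}n)/n\to D$, and $D<\infty$. By the chain rule,
\[
I(Z_{\le0};Z_{1:n})=nD-T(1{:}n)=o(n).
\]
Lemma \ref{lem:info} with $U=Z_{\le0}$ and $H=1{:}n$ gives, for every $r>0$,
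\[
\beta_Z(n)\le\frac1n\sum_{i=1}^n\beta(Z_{\le0},Z_i)\le2\Lambda_n(r)+\frac{nD-T(1{:}n)+2}{nr^2}.
\]
Let $n\to\infty$ and then $r\downarrow0$.
\end{proof}

\subsection{General stationary sequences}

Under stationarity, condition \eqref{C} has a compactness consequence: one finite partition of $S$ accounts for the deviations of all small families, of all lengths.

\begin{lemma}[Reduction to a finite partition]\label{lem:reg}
Let $Z$ be stationary and satisfy \eqref{C}. For every $\eps>0$ there are a finite-valued Borel map $\phi$ on $S$ and an $\eta>0$ with the following property. For every $n$, if $\cH$ is a set of at most $e^{\eta n}$ sequences $h_{1:n}$ with $|h_i|\le1$ and $\E_P[h_i\mid\phi]=0$, then
\[
\E\max_{h\in\cH}A_Zh\le\eps .
\]
\end{lemma}

\begin{proof}
Choose $m$ with $\limsup_n\kappa_n(m)<\eps/3$, then $L\in\N$ with $m/\sqrt L\le\eps/3$, and let $\eta=L^{-2}$. Suppose that no $\phi$ works.

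Starting from a constant $\phi_0$, we construct $\phi_1,\dots,\phi_L$. Given $\phi_{l-1}$, take a set $\cH_l$, of some length $n_l$, that violates the conclusion for $\phi_{l-1}$. It involves finitely many functions. Replace them by their conditional expectations given a finite-valued refinement $\phi_l$ of $\phi_{l-1}$. If $\phi_l$ is fine enough, approximation in $L^1(P)$ shows that we still have $\E\max_{\cH_l}A_Zh>\eps$. The entries are now functions of $\phi_l$ that are centered given $\phi_{l-1}$. Entries belonging to different values of $l$ are therefore orthogonal in $L^2(P)$.

Let $N$ be a common multiple of the $n_l$ with $\kappa_N(m)<\eps/3$. Let $\cH_l'$ consist of all concatenations of $N/n_l$ elements of $\cH_l$. Then $|\cH_l'|\le e^{\eta N}$, and $\E\max_{\cH_l'}A_Zh>\eps$ by stationarity. The set $\cH'=(\cH_1'+\dots+\cH_L')/L$ thus satisfies
\[
|\cH'|\le e^{N/L},\qquad\E\max_{h\in\cH'}A_Zh>\eps .
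\]
By orthogonality, $\mu|h|\le L^{-1/2}$ for $h\in\cH'$. So \eqref{eq:hoef} gives $\E\max_{\cH'}A_{Z^*}|h|\le2L^{-1/2}$, and \eqref{eq:pos} gives
\[
\E\max_{h\in\cH'}A_Z|h|\le\kappa_N(m)+2m/\sqrt L<\eps .
\]
This is a contradiction.
\end{proof}

\begin{thm}[Stationary sequences]\label{thm:stat}
A stationary sequence $Z$ has the lifting property if and only if it satisfies \eqref{C} and $\beta_{\phi(Z)}(m)\to0$ for every finite-valued Borel map $\phi$ on $S$. Here $\phi(Z):=(\phi(Z_i))_i$.
\end{thm}

\begin{proof}
If $Z$ has the lifting property, then \eqref{C} holds by Theorem \ref{thm:main}. Each $\phi(Z)$ inherits the lifting property and has finite information rate, so Theorem \ref{thm:BG} applies to it.

Conversely, take $\eps,\phi,\eta$ as in Lemma \ref{lem:reg}. Writing $g_i^\phi:=\E_P[g_i\mid\phi]$, we have
\begin{equation}\label{eq:split}
(A_Z-\mu)g=A_Z(g-g^\phi)+(A_Z-\mu)g^\phi .
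\end{equation}
Apply Lemma \ref{lem:reg} to the first term. For the second, apply \eqref{eq:m2} and Lemma \ref{lem:rej} to $\phi(Z)$. By \eqref{eq:iota}, for all $\eta'\le\eta$ and all $m,n$,
\[
\iota_n(\eta')\le\eps+\beta_{\phi(Z)}(m)+m\sqrt{\eta'} .
\]
Hence \eqref{I} holds, and Theorem \ref{thm:main} concludes the proof.
\end{proof}

\begin{cor}[Markov and Gaussian sequences]\label{cor:MG}\leavevmode
\begin{enumerate}[(i)]
\item A stationary Markov chain has the lifting property if and only if it is $\beta$-mixing.
\item A stationary real Gaussian sequence has the lifting property if and only if its spectral measure is absolutely continuous.
\end{enumerate}
\end{cor}

\begin{proof}
(i) For a Markov chain, $\beta_Z(m)=\beta(Z_0,Z_m)$ is the classical coefficient, so sufficiency is in Lemma \ref{lem:rej}. Assume the lifting property. By Theorem \ref{thm:stat}, $\P(Z_0\in B,Z_m\in B')\to P(B)P(B')$ for all Borel sets $B,B'$. By the Markov property, $Z$ is then mixing in the sense of ergodic theory.

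Choose $m$ and $n>2m$ with $\kappa_n(m)<1/2$. In a suitable coupling, more than $m$ indices are covered with positive probability, and then two of them are covered by the same copy. So for some $i<j$ the law of $(Z_i,Z_j)$ is not singular with respect to $P\otimes P$, that is, $\beta_Z(j-i)<1$. For a stationary sequence that is mixing in the ergodic sense, the classical $\beta$-coefficients either tend to $0$ or are all equal to $1$ (\cite{Ber79}; see also \cite[Section 2]{Bra05}). Hence $\beta_Z(m)\to0$.

(ii) Normalize $Z_i$ to have mean $0$ and variance $1$, and Lebesgue measure on the circle to have mass $1$. Suppose that the spectral measure has a nonzero singular part. Write $Z=Y+Y'$ with independent stationary Gaussian sequences, where $Y$ carries this part. Let $U$ be $Y_{1:n}$ plus an independent standard Gaussian vector. Szeg\H o's theorem states that $n^{-1}\log\det$ of the covariance matrices converges to the integral of the logarithm of the spectral density, whatever the singular part. Thus
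\[
I(U;Z_{1:n})\le I(U;Y_{1:n})=\tfrac12\log\det\operatorname{Cov}(U)=o(n).
\]
But $\beta(U,Z_i)\ge\beta(U_i,Z_i)$, which is a positive constant. By Lemma \ref{lem:info}, the lifting property fails.

Suppose now that the spectral measure has a density $f$. Then $Z$ is a two-sided moving average of i.i.d.\ variables. Finite-valued stationary factors of an i.i.d.\ sequence have a trivial tail \cite{RS61}, so $\beta_{\phi(Z)}(m)\to0$ by reverse martingale convergence.

It remains to check \eqref{C}. The Bourgain--Tzafriri theorem \cite{BT87} states that a positive semidefinite $k\times k$ matrix of norm at most $1$ with constant diagonal $a>0$ has a principal submatrix of size at least $cak$ whose eigenvalues are at least $ca$. The covariance matrices of $Z$ dominate those of the density $f\wedge1$, to which this applies with $a=\int f\wedge1$. Applying it $m$ times in succession, we cover all but $(1-ca)^mn$ indices by $m$ disjoint sets $J$ with
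\[
T(J)=-\tfrac12\log\det\operatorname{Cov}(Z_J)\le|J|\log\frac1{ca}.
\]
Together with the remaining indices they form a partition $\cJ$ such that, by \eqref{eq:markov},
\[
\beta^M_\cJ\le(1-ca)^m+\frac{1+\log(1/(ca))}{\log M}.
\]
Lemma \ref{lem:rej} gives \eqref{C}, and Theorem \ref{thm:stat} applies.
\end{proof}

\begin{remark}[The role of each hypothesis]
The two-state periodic chain satisfies \eqref{C} and does not have the lifting property. The stationary chain $Z_{i+1}=(Z_i+\xi_{i+1})/2$, with independent fair bits $\xi_i$, is a factor of an i.i.d.\ sequence that is not $\beta$-mixing. It satisfies the second condition of Theorem \ref{thm:stat} and violates \eqref{C}. Finally, a Gaussian sequence whose spectral density vanishes on an arc is determined by its distant past. It has $\beta_Z\equiv1$ and yet has the lifting property, so the information hypothesis cannot be removed from Theorem \ref{thm:BG}.
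\end{remark}

For hypotheses that are constant in time, ergodicity can replace \eqref{I}.

\begin{thm}[Hypotheses that do not depend on time]\label{thm:erg}
Let $Z$ be stationary and ergodic, and assume \eqref{C}. If the families $\cG_n$ consist of constant sequences $(g,\dots,g)$ and $\Delta(Z^*,\cG_n)\to0$, then $\Delta(Z,\cG_n)\to0$.
\end{thm}

\begin{proof}
Fix $\eps>0$, take $\phi,\eta$ from Lemma \ref{lem:reg}, and choose $m$ with $\limsup_n\kappa_n(m)<\eps$. Take $r\le2^{-10}$ with $150r^{1/3}\le\eta$ and $m\sqrt r\le\eps$. For large $n$, apply Lemma \ref{lem:net}, then \eqref{eq:split}, and then Lemma \ref{lem:reg} to the sequences $\pm(g-g^\phi)$, $g\in\cG_0$. We obtain
\[
\Delta(Z,\cG_n)\le5\eps+\sum_x\E\big|(A_Z-\mu)\1_{\{\phi=x\}}\big| .
\]
The finite sum tends to zero by the ergodic theorem.
\end{proof}

For bounded classes this contains the theorem of \cite{ND93}, since for a fixed class Kingman's theorem upgrades the convergence to almost sure convergence. By Remark \ref{rem:C}, it also covers every stationary ergodic sequence with a conditional density given its past.

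\section{Applications to VC families and nonparametric regression}\label{sec:app}

Theorem \ref{thm:BG} singles out the coefficients \eqref{eq:BG}. We now find the exact rate that they guarantee for VC families, and then return to least squares.

\subsection{The optimal uniform deviation inequality}

We regard a hypothesis as the function $(i,z)\mapsto g_i(z)$ on $(1{:}n)\times S$, and $\mu$ as a probability measure on this space. The VC dimension of a family is that of its subgraphs.

Let $b:\N\to[0,1]$ be nonincreasing. For $k,n,V\in\N$, define
\[
\ell_k:=\inf\{m\in\N:b(m)\le2^{-k}\}\in\N\cup\{\infty\},\qquad
w_k:=2^{-k}\min\Big\{\frac{kV\ell_k}n,\,2^{-k}\Big\},
\]
and
\[
\cR=\cR(b,n,V):=\sum_{s\ge0}\Big(\sum_{2^s\le k<2^{s+1}}w_k\Big)^{1/2}.
\]

\begin{thm}[Optimal VC inequality]\label{thm:VC}
Let $n\ge8V$.
\begin{enumerate}[(i)]
\item If $\beta_Z\le b$ and $\cG$ has VC dimension at most $V$, then $\Delta(Z,\cG)\le C\cR$.
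\item There are a stationary, countably valued sequence $Z$ with $\beta_Z\le b$ and a family $\cG$ of indicators of VC dimension at most $V$ such that $\Delta(Z,\cG)\ge c\cR$.
\end{enumerate}
For $V=1$, the hypotheses in (ii) are constant in time, and neither they nor the marginal law depend on $n$.
\end{thm}

Substituting $\ell_k=\lceil2^{k/\gamma}\rceil$ gives \eqref{eq:poly}, with constants depending on $\gamma$. For any $V$, replacing $Z_i$ by $(i,Z_i)$ makes the hypotheses in (ii) constant in time, at the expense of stationarity.

\begin{remark}[Summability is not enough]\label{rem:rootn}
By monotone convergence, the bound $\beta_Z\le b$ guarantees the independent rate $\sqrt{V/n}$ if and only if
\begin{equation}\label{eq:rootn}
\sum_{s\ge0}\Big(\sum_{2^s\le k<2^{s+1}}k2^{-k}\ell_k\Big)^{1/2}<\infty .
\end{equation}
For $b(m)=m^{-1}\log^{-a}(em)$ we have $\ell_k\asymp2^kk^{-a}$, and \eqref{eq:rootn} means $a>2$. For the classical coefficients, $a>1$ suffices \cite{Rio98}.

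When \eqref{eq:rootn} fails, a single stationary sequence and a single class witness the failure. Take $V=1$, choose $n_j$ with $\sqrt{n_j}\,\cR(b,n_j,1)\ge4^j$, and mix the corresponding laws in (ii) with weights $2^{-j}$. They share the same marginal, so the mixture still satisfies $\beta_Z\le b$. Its deviation at length $n_j$ is at least $c2^j/\sqrt{n_j}$.
\end{remark}

\subsubsection{Proof of the upper bound}

We may assume that $\cG$ is finite. We use the VC dimension only through the following estimate \cite[Theorem 9.4]{GKKW02}: for every probability measure $\nu$ and every $k\in\N$, the family contains a $2^{-k}$-net in $L^1(\nu)$ with at most $e^{CVk}$ elements. Let $\pi_kg$ be a nearest point to $g$ in such a net for $\nu=\mu$.

Let $K+1$ be the first $k\ge1$ with $kV\ell_k/n>2^{-k}$. Then $\cR\ge2^{-K-1}$, so we may assume $K\ge1$. Put $q=\ell_K$. We have
\begin{equation}\label{eq:K}
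b(q)\le2^{-K},\qquad\frac{qVK}n\le2^{-K},\qquad w_k=\frac{Vk2^{-k}\ell_k}n\quad(k\le K).
\end{equation}

\emph{Step 1: the remainder.} Let $h$ range over the sequences $|g-\pi_Kg|$, so that $\mu h\le2^{-K}$. Apply \eqref{eq:berbee} to the residue classes $J$ modulo $q$:
\[
\E\sup_hA_Zh\le b(q)+3\cdot2^{-K}+\frac1n\sum_J\E\sup_h\sum_{i\in J}\big(h_i(Z_i^*)-3P_ih_i\big).
\]
Introduce an independent copy of $Z_J^*$ and use $x-3y=2(x-y)-(x+y)$. Symmetrization then bounds the term indexed by $J$ by
\[
2\,\E\sup_h\sum_{i\in J}(2\sigma_i-1)h_i(Z_i^*).
\]
Given $Z_J^*$, pass to a $2^{-K}$-net in the empirical $L^1$ distance. It has at most $e^{CVK}$ elements, and the supremum changes by at most $3\cdot2^{-K}|J|$. Since $\E e^{(2\sigma_i-1)x/2}\le1$ for $x\in[0,1]$, the expected maximum over the net is at most $CVK$. By \eqref{eq:K},
\[
\E\sup_g|(A_Z-\mu)(g-\pi_Kg)|\le C2^{-K}\le C\cR .
\]

\emph{Step 2: the chain.} Let $\E_t$ denote conditional expectation given $Z_{1:t}$, with $\E_t=\E$ for $t\le0$. We abbreviate $h_i(Z_i)$ to $h_i$. Let $\theta_{i,t}$ be the total variation distance between $P_i$ and the conditional law of $Z_i$ given $Z_{1:i-t}$, so that $\E\theta_{i,t}\le b(t)$.

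In $(A_Z-\mu)\pi_Kg$, we center the $i$th term by $\E_{i-q}$ instead of $\E$. This changes the expected supremum by at most $b(q)\le2\cR$. Next write
\[
\pi_Kg=\pi_1g+\sum_{s\ge0:\,2^s<K}\big(\pi_{2^{s+1}\wedge K}\,g-\pi_{2^s}g\big).
\]
Associate $k=1$ with the first term and $k=2^s$ with the others. Each term ranges over a set $\cH$ with
\[
\log(2|\cH|)\le CVk,\qquad|h_i|\le1,\qquad\mu|h|\le2^{1-k}.
\]
We claim that
\begin{equation}\label{eq:link}
\E\max_{h\in\cH}\Big|\sum_i(h_i-\E_{i-q}h_i)\Big|\le C\Big(nVk\sum_{l=k}^K2^{-l}\ell_l\Big)^{1/2}.
\end{equation}
By \eqref{eq:K}, the right side for $k=2^s$ is at most
\[
Cn\sum_{s'\ge s}2^{(s-s')/2}\Big(\sum_{2^{s'}\le l<2^{s'+1}}w_l\Big)^{1/2}.
\]
Summing over $s$ gives $Cn\cR$, as required. To prove \eqref{eq:link}, we split at the lag $m=\ell_k\le q$.

\emph{Step 3: short lags.} For $|\lambda|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
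\[
\E_{i-m}\exp\big(\lambda(h_i-\E_{i-m}h_i)-\lambda^2\E_{i-m}|h_i|\big)\le1 .
\]
Multiply these along a residue class modulo $m$. By Jensen's inequality, the expected maximum of the resulting exponent over $h$ and the sign of $\lambda$ is at most $\log(2|\cH|)$. Moreover, $\sum_i\E_{i-m}|h_i|\le n2^{1-k}+\sum_i\theta_{i,m}$ for all $h$, and $b(m)\le2^{-k}$. Adding the $m$ classes, we get for $0<\lambda\le1$
\[
\E\max_h\Big|\sum_i(h_i-\E_{i-m}h_i)\Big|\le\frac{CmVk}\lambda+3\lambda n2^{-k}.
\]
The choice $\lambda=(k2^kV\ell_k/n)^{1/2}\le1$ gives the bound $C(nVk2^{-k}\ell_k)^{1/2}$.

\emph{Step 4: long lags.} Let $X_i=(\E_{i-m}h_i-\E_{i-q}h_i)_{h\in\cH}\in\R^{\cH}$ and $\Sigma_j=\sum_{i\le j}X_i$. Put $p=\max(2,\log|\cH|)$, so that $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$. The function $\psi=\|\cdot\|_p^2$ is convex, and its gradient is $2(p-1)$-Lipschitz from $\ell^p$ to its dual. By convexity,
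\[
\psi(\Sigma_n)\le\sum_j\langle\nabla\psi(\Sigma_j),X_j\rangle
=\sum_{i\le j}\langle\nabla\psi(\Sigma_i)-\nabla\psi(\Sigma_{i-1}),X_j\rangle .
\]
The first factor in each bracket is a function of $Z_{1:i-m}$, and $\|X_i\|_\infty\le2$. Hence
\[
\E\|\Sigma_n\|_\infty^2\le Cp\sum_{i\le j}\E\|\E_{i-m}X_j\|_\infty .
\]
Let $t=j-i+m$. The vector $\E_{i-m}X_j$ vanishes if $t\ge q$. Otherwise its supremum norm is at most $2\theta_{j,t}+2\theta_{j,q}$, whose mean is at most $4b(t)$. Therefore
\[
\E\|\Sigma_n\|_\infty^2\le CnVk\sum_{t=\ell_k}^{\ell_K-1}b(t)\le CnVk\sum_{l=k+1}^K2^{-l}\ell_l .
\]
With Step 3 this proves \eqref{eq:link}, and hence part (i). \qed

\subsubsection{Proof of the lower bound}

The sample will occasionally stay for a long time at one of two children of a node in a binary tree. The node is selected by the past. This selection does not change the conditional law of any single observation, so the coefficients \eqref{eq:BG} do not detect it.

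Let $S$ be the set of nonempty finite words over $\{+,-\}$, and let $P$ give mass $4^{-j}$ to each word of length $j$. For a word $\omega$, let $B_\omega$ be the set of its nonempty prefixes. These sets have VC dimension $1$: no $B_\omega$ contains two incomparable words, and none contains a word without its prefixes.

\emph{Step 1: parameters.} Let $N=\lfloor n/(2V)\rfloor\ge4$. Call $k\in\N$ \emph{admissible} if $2k2^k\le N$. For such $k$, put
\[
m_k=\min\Big\{\ell_k,\Big\lfloor\frac{N2^{-k}}{2k}\Big\rfloor\Big\},\qquad
\lambda_k=\frac{N2^{-k}}{80\,k\,m_k}\ge\frac1{40}.
\]
Let $K_s$ be the set of admissible $k\in[2^s,2^{s+1})$. To each nonempty $K_s$, in increasing order, allot $d_s=\lceil2^{s-3}\rceil$ consecutive \emph{stages}, numbered $j=1,\dots,d$ overall. If $k\in K_s$ and the stage $j$ is allotted to $K_s$, then
\[
k/16\le d_s\le k,\qquad j\le2+2^{s-2}\le2+k/4 .
\]
For each $k\in K_s$, this stage contains $r_{j,k}=\lceil4^j\lambda_k\rceil$ blocks of length $m_k$. Each of them has the parameter $a=\lambda_k/r_{j,k}\le4^{-j}$. The total length of all blocks is at most
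\[
\sum_kk\big(16\cdot2^{k/2}\lambda_k+1\big)m_k\le N\sum_{k\ge1}\Big(\frac{2^{-k/2}}5+\frac{2^{-k}}2\Big)\le N .
\]

\emph{Step 2: the sample.} Give the blocks independent labels $\xi\in\{-1,0,1\}$ with $\P(\xi=1)=\P(\xi=-1)=a$. Let $W_j$ be the sum of length times label over the blocks of stage $j$. Let $\omega_j$ be the sign of $W_j$, with $\omega_j=+$ if $W_j=0$, and let $\omega=\omega_1\cdots\omega_d$.

Consider a block of stage $j$, and let $v=\omega_1\cdots\omega_{j-1}$. If $\xi=\pm1$, all its entries equal the word $v\pm$. If $\xi=0$, its entries are drawn independently from
\[
\frac{P-a\delta_{v+}-a\delta_{v-}}{1-2a}.
\]
Given all preceding blocks and their labels, each single entry thus has law $P$. List the stages in order and append independent entries of law $P$ to obtain a \emph{cycle} of length $N$. Concatenate independent cycles and shift by an independent uniform phase. This defines a stationary sequence $Z$ with marginal $P$.

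\emph{Step 3: its coefficients.} To bound $\beta(Z_{\le i-m},Z_i)$, condition also on the phase and on the labels of all blocks that end before $i$. Unless $i$ belongs to a block of length greater than $m$, the conditional law of $Z_i$ is $P$. In the remaining case, reveal the label of that block too. The expected total variation distance to $P$ is then at most $4a$.

The index $i$ falls in a given block of the cycle with probability equal to its length divided by $N$. Also, $m_k>m$ implies $2^{-k}<b(m)$. Hence
\[
\beta_Z(m)\le\frac4N\sum_{k:\,m_k>m}k\lambda_km_k\le\frac1{20}\sum_{k:\,2^{-k}<b(m)}2^{-k}\le b(m).
\]

\emph{Step 4: the deviation in one cycle.} The number $P(B_\omega)=\sum_{j\le d}4^{-j}$ is not random. Given all labels, an entry of a block of stage $j$ lies in $B_\omega$ with probability
\[
\1_{\{\xi=\omega_j\}}+\1_{\{\xi=0\}}\frac{P(B_\omega)-a}{1-2a}.
\]
The mean of this quantity is $P(B_\omega)+\P(\xi=\omega_j)-a=P(B_\omega)+\frac12\E[\xi\omega_j]$. So the expected number of visits of the cycle to $B_\omega$ exceeds $NP(B_\omega)$ by exactly $\frac12\sum_j\E|W_j|$.

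For a stage allotted to $K_s$, the variance of $W_j$ is $v_s=2\sum_{k\in K_s}\lambda_km_k^2$. Since $\lambda_k\ge1/40$, we have $m_k^2\le20v_s$ for $k\in K_s$, and so $\E W_j^4\le23v_s^2$. H\"older's inequality gives $\E|W_j|\ge\sqrt{v_s/23}$. Using $d_s\ge k/16$ and $k2^{-k}m_k\ge Nw_k/4$, we find that the excess is at least
\[
c\sum_sd_s\sqrt{v_s}\ge cN\sum_s\Big(\sum_{k\in K_s}w_k\Big)^{1/2}.
\]
An inadmissible $k$ satisfies $4^k>N$. Together, these values contribute at most $2N^{-1/2}$ to $\cR$. Since $k=1$ is admissible and $w_1\ge1/(8N)$, the excess is at least $cN\cR$.

\emph{Step 5: conclusion.} Divide $1{:}n$ into $V$ intervals of length at least $2N$. Let $\cG$ consist of the sequences that equal some $\1_{B_\omega}$ on each interval, the word being allowed to depend on the interval. Its VC dimension is at most $V$. On each interval, choose the word of the first complete cycle that it contains. Given the phase, the other entries of the interval are independent of this word and have law $P$, so their expected contribution is zero. Therefore $\Delta(Z,\cG)\ge cVN\cR/n\ge c\cR/4$. \qed

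\subsection{Weak least-squares error estimates}

\subsubsection{Least-squares setting}

Let $(X_i,Y_i)$ take values in $S\times[0,1]$, and write $\Phi_i(X_i)=\E[Y_i\mid X_i]$. Let $\cF_n$ be a family of length $n$ on $S$. Let $\widehat\Phi_n$ be a measurable minimizer of $\sum_i|f_i(X_i)-Y_i|^2$ over $\cF_n$, which we assume to exist. Its expected excess risk is
\[
\cE_n:=\E\,\mu|\widehat\Phi_n-\Phi_{1:n}|^2-\inf_{f\in\cF_n}\mu|f-\Phi_{1:n}|^2 .
\]
We call $(\cF_n)_n$ a \emph{sieve} if it satisfies the usual complexity condition for independent data,
\[
\E\sup_{f\in\cF_n}\Big|\frac1n\sum_{i=1}^n\sigma_if_i(X_i^*)\Big|\to0 .
\]
The responses have \emph{independent noise} if $Y_i=y_i(X_i,\xi_i)$, where the $\xi_i$ are i.i.d.\ and independent of $X$. This is the case when the responses are simulated conditionally on the design.

\subsubsection{Consistency and rates}

\begin{thm}[Least squares with dependent samples]\leavevmode
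\begin{enumerate}[(i)]
\item A design $X$ has the lifting property if and only if $\cE_n\to0$ for every sieve and all responses with independent noise.
\item If $(X,Y)$ is stationary and ergodic and satisfies \eqref{C}, then $\cE_n\to0$ for every sieve of hypotheses that do not depend on time.
\item If $\beta_{(X,Y)}\le b$ and $\cF_n$ has VC dimension at most $V\le n/8$, then $\cE_n\le C\cR(b,n,V)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\cG_n$ be the family of losses $(x,y)\mapsto|f_i(x)-y|^2$, $f\in\cF_n$. Then $\cE_n\le2\Delta((X,Y),\cG_n)$. For a sieve, symmetrization and contraction give $\Delta((X,Y)^*,\cG_n)\to0$. Part (ii) now follows from Theorem \ref{thm:erg}. The loss is $2$-Lipschitz in $f$, so $\cG_n$ has the nets used in the proof of Theorem \ref{thm:VC}(i). This gives (iii).

Suppose that $X$ has the lifting property. Appending the same independent sequence $\xi$ to $X$ and to all covering copies does not increase $\kappa_n$. By \eqref{eq:iota} and \eqref{eq:hoef}, applied conditionally on $X$, it increases $\iota_n(\eta)$ by at most $\sqrt{\eta/2}$. By Theorem \ref{thm:main}, $(X,\xi)$ has the lifting property. So does its image $(X,Y)$, and $\cE_n\to0$.

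Suppose conversely that there are finite families $\cH_n$ with $\Delta(X^*,\cH_n)\to0$ and $\Delta(X,\cH_n)\ge\delta>0$ for infinitely many $n$. Take $Y_i=0$. Let $\cF_n$ consist of the constant $(\frac12-\frac\delta8)^{1/2}$ and the sequences
\[
\big(\tfrac12\pm\tfrac14\bar h\big)^{1/2},\qquad h\in\cH_n .
\]
By desymmetrization and contraction, this is a sieve. The constant has true and empirical risk $\frac12-\frac\delta8$. The other hypotheses have true risk $\frac12$ and empirical risk $\frac12\pm\frac14A_X\bar h$. For infinitely many $n$, the event $\{\max_h|A_X\bar h|>\delta/2\}$ has probability at least $\delta/2$. On this event the estimator does not select the constant, so $\cE_n\ge\delta^2/16$.
\end{proof}

In particular, for a stationary design that is Markovian or has finite information rate, least squares is consistent for every sieve and all responses with independent noise if and only if $\beta_X(m)\to0$.

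\end{document}
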